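# The exact step size threshold of a projection algorithm with momentum terms for quasimonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Soe and Vetrivel proved weak convergence of an adaptive projection algorithm with momentum parameter $\theta\ge0$ for quasimonotone variational inequalities. They require a step size parameter $\sigma<1/(3(1+\theta))$ and an operator without zeros. We prove convergence of the same algorithm for all $\sigma<\sigma_*(\theta)$, under a hypothesis that allows infinitely many zeros. The number $\sigma_*(\theta)$ is given by an explicit max–min formula and always exceeds $1/3$. For every $\theta$ and every $\sigma>\sigma_*(\theta)$, we construct a problem, with a unique solution of Minty type, on which the algorithm cycles. For $\theta\le1.98$ we also construct quasimonotone counterexamples. For larger $\theta$, an affine monotone example shows that the bound is optimal to within $3\%$.

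**Mathematics Subject Classification (MSC 2020):** 47J20, 49J40, 65K15.

## 1. Introduction

Throughout, $\mathscr H$ is a real Hilbert space, $\mathscr C\subset\mathscr H$ is nonempty, closed and convex, and $\mathscr A:\mathscr H\to\mathscr H$ is continuous. The variational inequality problem (VIP) asks for $p^*\in\mathscr C$ with
$$\langle \mathscr Ap^*,p-p^*\rangle\ge0\quad\forall p\in\mathscr C.\tag{1}$$

For monotone $L$-Lipschitz operators, the classical methods of Korpelevich [5] and Popov [13] use two projections per iteration. The forward-reflected-backward method of Malitsky and Tam [10],
$$v_{k+1}=\mathscr P_{\mathscr C}(v_k-2\lambda\mathscr Av_k+\lambda\mathscr Av_{k-1}),\qquad \lambda L<\tfrac12,$$
uses one projection and one evaluation of $\mathscr A$. Shehu [14] showed that $1/2$ is optimal for general monotone inclusions, using skew linear operators in place of the normal cone. Momentum variants appear in [17]. Sharp ranges for the reflection and averaging coefficients of related methods were found in [12, 15], again for monotone operators.

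For quasimonotone operators, Ye and He [18] obtained convergence in finite dimensions by projecting onto a growing intersection of half-spaces. Methods with a fixed cost per iteration have been analysed under restrictions on the zeros of $\mathscr A$. Liu and Yang [8] allow finitely many zeros that are not Minty solutions, and Wang, Liu and Yang [16] allow a uniformly weakly separated set of them. Izuchukwu, Shehu and Yao [4] treated an adaptive forward-reflected-backward method with step size parameter below $1/2$. Kumar, Soe and Vetrivel [6] added two momentum terms, which gives Algorithm 1 below. Their main result [6, Theorem 3.7] is weak convergence when
$$\sigma<\frac1{3(1+\theta)}\qquad\text{and}\qquad \mathscr Ap\ne0\quad\forall p\in\mathscr C.\tag{2}$$

We leave their algorithm unchanged and weaken both conditions in (2).

- Theorem 3.8 gives convergence for $\sigma<\sigma_*(\theta)$. This enlarges the range by a factor greater than $1+\theta$. Our hypothesis on the zeros is weaker than those of [6, 8, 16], and convergence is strong whenever the limit is not a Minty solution.
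- Theorem 3.10 shows that $\sigma_*(\theta)$ cannot be increased in Theorem 3.8 for any $\theta$. For $\theta\le1.98$ the counterexamples are quasimonotone. In particular, $1/2$ is the exact constant of the adaptive projection method without momentum.
- Every $\sigma\le1/3$ is admissible for all $\theta$. No larger constant has this property, even for affine monotone operators without zeros.

The convergence proof uses a multiplier of Zames–Falb type [19]. Such frequency-domain arguments were applied to optimization in [7] and to optimistic gradient methods in [1, 20]. Combining projection inequalities from different iterations is familiar from [9]. Cycles on roots of unity were used for the heavy-ball method in [3].

Section 2 collects preliminaries. Section 3 proves the convergence and sharpness theorems. Section 4 gives examples and numerical values, and Section 5 concludes.

## 2. Preliminaries

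Weak convergence is denoted by $\rightharpoonup$.

**Definition 2.1.** The operator $\mathscr A$ is *quasimonotone* on $\mathscr D$ if, for $p,q\in\mathscr D$, the inequality $\langle\mathscr Aq,p-q\rangle>0$ implies $\langle\mathscr Ap,p-q\rangle\ge0$.

Let $\mathscr S$ be the solution set of (1). The set of *Minty solutions*,
$$\mathscr S_{\mathscr M}=\{p^*\in\mathscr C:\langle\mathscr Ap,p-p^*\rangle\ge0\ \ \forall p\in\mathscr C\},$$
is closed, convex and contained in $\mathscr S$. The normal cone at $v\in\mathscr C$ is $N_{\mathscr C}(v)=\{n:\langle n,z-v\rangle\le0\ \forall z\in\mathscr C\}$. We have $v=\mathscr P_{\mathscr C}(v+n)$ exactly when $n\in N_{\mathscr C}(v)$.

**Lemma 2.2** ([2, Lemma 2.39]). *Let $\mathscr M\neq\emptyset$. If $\|v_k-p\|$ converges for each $p\in\mathscr M$ and all weak cluster points of $(v_k)$ lie in $\mathscr M$, then $(v_k)$ converges weakly to a point of $\mathscr M$.*

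**Lemma 2.3.** *Let $(v_k)$ be bounded with $\|v_{k+1}-v_k\|\to0$. Its set $\Omega$ of weak cluster points is compact, metrizable and connected in the weak topology. If $U$ is a nonempty proper open subset of $\Omega$, the closure of each component of $U$ meets $\Omega\setminus U$.*

The first assertion is Ostrowski's classical observation. It applies because, on a closed ball of $\overline{\operatorname{span}}\{v_k\}$, the weak topology is compact and is induced by a metric dominated by the norm. The second assertion is the boundary bumping theorem [11, Chapter V].

We write $\int$ for the mean over the circle $|\zeta|=1$, and $s=|1-\zeta|^2$. For $f(\zeta)=\sum_{i\ge0}f_i\zeta^i$ with real, absolutely summable coefficients and a sequence $(a_k)_{k\ge1}$, put $(f*a)_k=\sum_{i=0}^{k-1}f_ia_{k-i}$.

## 3. Main results

We use the following assumptions.

**(a)** $\mathscr S_{\mathscr M}\ne\emptyset$.

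**(b)** $\mathscr A$ is $L$-Lipschitz on $\mathscr C$.

**(c)** If $p_k\in\mathscr C$, $p_k\rightharpoonup p$ and $\mathscr Ap_k\to0$, then $\mathscr Ap=0$.

**(d)** $\mathscr A$ is quasimonotone on a convex set $\mathscr D\supset\mathscr C$ whose interior meets $\mathscr C$.

**(e)** Let $\mathscr Z$ consist of the zeros of $\mathscr A$ in $\mathscr C\setminus\mathscr S_{\mathscr M}$ that lie in the weak closure of $\{p\in\mathscr C:\mathscr Ap\ne0\}$. For each nonempty weakly connected $\mathscr E\subset\mathscr Z$, some $y\in\mathscr C$ satisfies $\inf_{p\in\mathscr E}\langle\mathscr Ay,p-y\rangle>0$.

> **Algorithm 1** ([6], without its restriction on $\sigma$).
> Take $\theta\ge0$, $\sigma>0$, $\lambda_0=\lambda_1>0$, a summable sequence $\gamma_k\ge0$, and $v_0,v_1,u_1\in\mathscr H$. Put $\alpha=\frac1{1+\theta}$ and $\beta=\frac\theta{1+\theta}$. For $k\ge1$:
>
> **Step 1.** Compute
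> $$\begin{aligned}w_k&=\alpha v_k+\beta u_k,\\ v_{k+1}&=\mathscr P_{\mathscr C}\big(w_k-\lambda_k\mathscr Av_k-\lambda_{k-1}(\mathscr Av_k-\mathscr Av_{k-1})\big),\\ u_{k+1}&=\alpha v_{k+1}+\beta u_k.\end{aligned}$$
>
> **Step 2.** If $\lambda_k\|\mathscr Av_{k+1}-\mathscr Av_k\|>\sigma\|v_{k+1}-v_k\|$, set $\lambda_{k+1}=\sigma\frac{\|v_{k+1}-v_k\|}{\|\mathscr Av_{k+1}-\mathscr Av_k\|}$. Otherwise set $\lambda_{k+1}=(1+\gamma_k)\lambda_k$.

**Remark 3.1.** (i) The requirement in (e) is automatic for singletons. Hence (e) holds if the zeros in $\mathscr C\setminus\mathscr S_{\mathscr M}$ form a weakly totally disconnected set, for example a countable one. This covers the hypotheses of [6, 8, 16].

(ii) The proof in [6] uses the property $\|\mathscr Ap\|\le\liminf\|\mathscr Ap_k\|$, printed there without $\mathscr A$. This property implies (c).

(iii) Quasimonotonicity on $\mathscr H$, as in [6, Definition 2.1], implies (d). So does quasimonotonicity on a set $\mathscr C$ with nonempty interior. Quasimonotonicity on an arbitrary $\mathscr C$ does not suffice for the theorem of [6]; see Example 4.2.

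### 3.1. The threshold

Put
$$R_+=\theta^2+\frac{\alpha+\theta}2,\qquad R_-=\frac{1+\alpha\beta}{2(1+\beta)},\qquad m_0=\frac\beta{\alpha^2}=\theta(1+\theta).$$
For $m\ge0$ and $\tau>0$, let $r=\max\{0,\beta-\alpha^2m\}$ and
$$M_\pm=\frac m{1\mp r},\qquad X_+=1+M_+,\qquad X_-=1+3M_-,\qquad F=R_-(1+4M_-),$$
$$\phi_+=2\tau R_+-\tau^2X_+^2,\qquad \phi_-=2\tau F-\tau^2X_-^2.$$
Define $\sigma_*=\sigma_*(\theta)>0$ by
$$\sigma_*^2=\max_{m\ge0,\ \tau>0}\min\{\phi_+,\phi_-\}.\tag{3}$$
We also use the closed-form quantities
$$\underline\sigma=\frac{R_+}{1+3\theta^2/(1+\alpha\beta)},\qquad \bar\sigma=\frac43R_-=\frac{2(1+3\theta+\theta^2)}{3(1+\theta)(1+2\theta)}.$$
Let $\theta_0=1.98\ldots$ be the unique positive root of $4\theta^4-2\theta^3-9\theta^2-5\theta-1$.

**Lemma 3.2.** *The maximum in (3) is attained, and $\frac13<\underline\sigma\le\sigma_*<\bar\sigma\le\frac23$. Every maximizer satisfies:*

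1. *$m\ge\theta^2$ and $r\le\frac14$;*
2. *$\phi_+=\phi_-=\sigma_*^2$ and $\sigma_*\le\tau X_-<\bar\sigma$;*
3. *$\tau(1+2m)^2\ge2\theta\sigma_*$ and $1-\tau/\alpha\ge\max\{\frac\theta{2+\theta},\tau\theta^2\}$;*
4. *$m<m_0$ if $0<\theta\le\theta_0$.*

**Proof.** Both $M_\pm$ have positive one-sided derivatives in $m$. We have $\max_\tau\phi_-=(F/X_-)^2$, and $F/X_-$ increases strictly to $\bar\sigma\le\frac23$ as $m\to\infty$.

At $m=\theta^2$ we have $r=\alpha\beta\le\frac14$, $F=R_+$ and $X_+\le X_-$. There $\phi_-\le\phi_+$ and $F/X_-=\underline\sigma$. The set $\{\phi_+\ge\underline\sigma^2\}$ is compact, so the maximum is attained, $\underline\sigma\le\sigma_*<\bar\sigma$, and part 1 holds. Since $R_+\ge\theta^2+\frac12$, we get $\underline\sigma>\frac13$.

*Part 2.* If $\theta=0$, the only maximizer is $(m,\tau)=(0,\frac12)$, and $\sigma_*=\frac12$. Let $\theta>0$, so that $m>0$. Note that
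$$\frac{\partial\phi_+}{\partial M_+}<0,\qquad \frac{\partial\phi_-}{\partial M_-}=6\tau(\bar\sigma-\tau X_-),\qquad \tau\frac{\partial\phi_\pm}{\partial\tau}=\phi_\pm-\tau^2X_\pm^2.$$
If $\phi_+<\phi_-$, decreasing $m$ improves the minimum. If $\phi_-<\phi_+$, stationarity in $\tau$ gives $\tau X_-=\sigma_*<\bar\sigma$, and increasing $m$ improves it. Hence $\phi_+=\phi_-$.

If $\tau X_-<\sigma_*$, increasing $\tau$ increases both functions, because $X_+\le X_-$. If $\tau X_-\ge\bar\sigma$, both have positive derivative in the direction $(-1,-\varepsilon)$ for small $\varepsilon>0$. Either case contradicts maximality.

*Part 3.* We have $(1+2m)^2\ge(1+m)(1+3m)\ge2\theta X_-$, which gives the first inequality. Also $M_-\ge\frac45\theta^2$, so $\tau\le2/(3X_-)\le2/(3+7\theta^2)$. The second inequality now follows from $3+7\theta^2\ge(1+\theta)(2+\theta)$ and $3+7\theta^2\ge2(1+\theta+\theta^2)$.

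*Part 4.* For $\theta>0$ we have $X_->X_+$, and $\phi_+=\phi_-$ means
$$\tau=\frac{2(F-R_+)}{X_-^2-X_+^2}.\tag{4}$$
If $m\ge m_0$, then $r=0$, and $\tau X_-<\bar\sigma$ becomes
$$\frac{m(1+5m)}{3(1+3m)}<\frac{\theta^2}{1+\alpha\beta}.$$
The left side increases with $m$, so the inequality also holds at $m_0$. There it reduces to $4\theta^4-2\theta^3-9\theta^2-5\theta-1>0$, that is, $\theta>\theta_0$. ∎

On the unit circle define
$$G=\frac{(1-\zeta)(1-\alpha\beta\zeta)}{1-\beta\zeta},\qquad K=\zeta(2-\zeta),\qquad R=\frac\alpha2+\frac{\beta(1+\beta)}{2|1-\beta\zeta|^2},$$
$$M=\frac m{1-r\zeta},\qquad X=1+(2-\zeta)M,\qquad \Phi=2\tau\big(R+\operatorname{Re}(MG)\big)-\tau^2|X|^2.$$
Direct calculation gives $\operatorname{Re}G=sR$, $1-K=-s\zeta$, $R(\pm1)=R_\pm$ and $\Phi(\pm1)=\phi_\pm$.

**Lemma 3.3.** *For all $m\ge0$ and $\tau>0$ we have $\Phi\ge\min\{\phi_+,\phi_-\}$. If $m\le m_0$ and $\phi_+=\phi_-$, then $\Phi$ is constant.*

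**Proof.** If $m>m_0$, then $M=m$ and
$$\Phi=\tau(1+ms)\Big(\alpha+\frac{\beta(1+\beta)}{\alpha^2+\beta s}\Big)-\tau^2\big((1+m)^2+m(1+2m)s\big).$$
This is concave in $s\in[0,4]$ because $m\alpha^2\ge\beta$, so its minimum is at an endpoint.

Let $m\le m_0$. Since $\beta-r=\alpha^2m$, we can write
$$m(1-\zeta)(1-\alpha\beta\zeta)+\theta(1-r\zeta)=(1-\beta\zeta)\ell(\zeta)$$
with $\ell$ a real polynomial of degree at most one. Moreover $R=\frac{\alpha-\theta}2+\operatorname{Re}\frac\theta{1-\beta\zeta}$, so
$$R+\operatorname{Re}(MG)=\frac{\alpha-\theta}2+\operatorname{Re}\frac{\ell}{1-r\zeta}.$$
Thus $|1-r\zeta|^2(\Phi-c)$ is affine in $\operatorname{Re}\zeta$ for every constant $c$. Both claims follow by evaluating at $\zeta=\pm1$. ∎

From now on, $(m,\tau)$ is a fixed maximizer in (3).

### 3.2. Convergence

For the iterates of Algorithm 1, put
$$d_k=v_k-v_{k-1},\quad x_k=v_k-u_{k-1},\quad h_k=v_k-w_{k-1},\quad e_k=\lambda_{k-1}(\mathscr Av_k-\mathscr Av_{k-1}).$$
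For $k\ge3$ we have
$$x_k=d_k+\beta x_{k-1},\quad h_k=\alpha d_k+\beta x_k,\quad v_k-u_k=\beta x_k,\quad u_k-u_{k-1}=\alpha x_k,\tag{5}$$
and
$$\begin{aligned}n_k&:=-h_k-\lambda_{k-1}\mathscr Av_{k-1}-e_{k-1}\in N_{\mathscr C}(v_k),\\ g_k&:=n_k+\lambda_{k-1}\mathscr Av_k=-h_k+e_k-e_{k-1}.\end{aligned}\tag{6}$$

**Lemma 3.4.** *Under (b), $\sum|\lambda_{k+1}-\lambda_k|<\infty$ and $\lim\lambda_k>0$. For each $\hat\sigma>\sigma$, we have $\|e_k\|\le\hat\sigma\|d_k\|$ for all large $k$.*

**Proof.** For $k\ge2$, $\min\{\lambda_k,\sigma/L\}\le\lambda_{k+1}\le(1+\gamma_k)\lambda_k$. So $(\lambda_k)$ is bounded above and away from zero, and its positive increments are summable. This proves the first two claims. Step 2 gives $\|e_{k+1}\|\le\sigma\max\{1,\lambda_k/\lambda_{k+1}\}\|d_{k+1}\|$, which proves the last. ∎

In the rest of this subsection, assume (a), (b) and $\sigma<\hat\sigma<\sigma_*$. After discarding finitely many iterates and renumbering, we may suppose that $v_k\in\mathscr C$, (5), (6) and $\|e_k\|\le\hat\sigma\|d_k\|$ hold for all $k\ge-1$. Define
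$$E_k(p)=\alpha\|v_k-p\|^2+\theta\|u_k-p\|^2-2\langle e_k,v_k-p\rangle.$$

**Lemma 3.5.** *For every $p\in\mathscr H$ and $k\ge1$,*
$$E_{k-1}(p)-E_k(p)=2\langle g_k,v_k-p\rangle+\alpha\|d_k\|^2+\beta(1+\beta)\|x_k\|^2+2\langle e_{k-1},d_k\rangle.\tag{7}$$
*With $(\Delta n)_k=n_k-n_{k-1}$, we also have*
$$\sum_{k=1}^T\langle(M*\Delta n)_k,d_k\rangle\ge0\quad\forall T\ge1.\tag{8}$$

**Proof.** By (5),
$$\begin{aligned}2\langle d_k,v_k-p\rangle&=\|v_k-p\|^2-\|v_{k-1}-p\|^2+\|d_k\|^2,\\ 2\beta\langle x_k,v_k-p\rangle&=\theta\|u_k-p\|^2-\theta\|u_{k-1}-p\|^2+\beta(1+\beta)\|x_k\|^2.\end{aligned}$$
Since $g_k=-\alpha d_k-\beta x_k+e_k-e_{k-1}$, identity (7) follows.

For (8), put $\bar n_0=n_0$ and $\bar n_k=(1-r)n_k+r\bar n_{k-1}$. Then $(M*\Delta n)_k=m(n_k-\bar n_{k-1})$. Let $\delta_k=\sup_{z\in\mathscr C}\langle\bar n_k,z-v_k\rangle\ge0$, so that $\delta_0=0$. As $n_k\in N_{\mathscr C}(v_k)$ and the supremum below is nonnegative,
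$$\delta_k\le r\sup_{z\in\mathscr C}\langle\bar n_{k-1},z-v_k\rangle\le\delta_{k-1}-\langle\bar n_{k-1},d_k\rangle\le\delta_{k-1}+\langle n_k-\bar n_{k-1},d_k\rangle.$$
Summation gives (8). ∎

The next lemma is the main estimate. Combining (7) and (8) leaves a terminal term of indefinite sign, which we control by summing a second time.

**Lemma 3.6.** *The sequence $(v_k)$ is bounded and $\sum\|d_k\|^2<\infty$.*

**Proof.** Let $p\in\mathscr S_{\mathscr M}$ and $S_T=\sum_{k=1}^T\|d_k\|^2$. Unmarked sums run over $1\le k\le T$. Since $\langle g_k,v_k-p\rangle\ge0$, (7) yields
$$E_T(p)+\sum\big(\alpha\|d_k\|^2+\beta(1+\beta)\|x_k\|^2+2\langle e_{k-1},d_k\rangle\big)\le E_0(p).\tag{9}$$
We have $2\sum|\langle e_{k-1},d_k\rangle|\le2\sigma_*S_T+O(1)$ and $E_T(p)\ge\frac\alpha2\|v_T-p\|^2-\frac2\alpha\|e_T\|^2$. Therefore
$$\|v_T\|^2=O(1+S_T).\tag{10}$$
We also have $E_T(p)\ge-\|e_T\|^2/\alpha$ and $2\sigma_*-\alpha\le(1+\beta)\sigma_*$. Multiplying (9) by $\theta\beta/(1+\beta)$ thus gives
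$$\theta\beta^2\sum\|x_k\|^2\le\theta\beta\sigma_*S_T+\theta^2\|e_T\|^2+O(1).\tag{11}$$

Suppose that $S_T\to\infty$. Write $a\approx a'$ if $\sum\|a_k-a'_k\|^2=o(S_T)$. This relation is preserved by convolution with $M$. By (6),
$$(\Delta n)_k=-(h_k-h_{k-1})-(2e_{k-1}-e_{k-2})-(\lambda_{k-1}-\lambda_{k-2})\mathscr Av_{k-1}.$$
The last term is $\approx0$, by (b), (10), Lemma 3.4 and dominated convergence. By (5), $x_k$ differs from $((1-\beta\zeta)^{-1}*d)_k$ by $\beta^kx_0$. Hence $\Delta n\approx-G*d-K*e$, and (8) gives
$$\sum\langle(MG*d+MK*e)_k,d_k\rangle\le o(S_T).$$
Add twice this inequality to (9). Since $\zeta+MK=\zeta X$, we obtain
$$I_T+I'_T-\|e_T\|^2/\alpha\le o(S_T),\tag{12}$$
where
$$\begin{aligned}I_T&=\sum\big(\alpha\|d_k\|^2+\beta(1+\beta)\|x_k\|^2+2\langle(MG*d)_k,d_k\rangle\big),\\ I'_T&=2\sum\langle(\zeta X*e)_k,d_k\rangle.\end{aligned}$$

Let $\hat d=\sum d_k\zeta^k$, with values in the complexification of $\mathscr H$. The coefficients of $\hat d/(1-\beta\zeta)$ are geometric with ratio $\beta$ from index $T$ onwards. Parseval's identity, with this tail subtracted, gives
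$$I_T=2\int\big(R+\operatorname{Re}(MG)\big)\|\hat d\|^2-\theta\beta^2\|x_T\|^2+o(S_T).$$
Next, $I'_T=2\sum_{j=1}^{T-1}\langle e_j,c_j\rangle$, where $c_j$ is the $j$th Fourier coefficient of $\overline{\zeta X}\,\hat d$. In particular $c_{T-1}=(1+2m)d_T$. Apply the identity
$$2\tau\langle e_j,c_j\rangle=\|e_j+\tau c_j\|^2-\|e_j\|^2-\tau^2\|c_j\|^2$$
and keep its first term only for $j=T-1$. For $T\ge2$ this yields
$$\tau I'_T\ge\|e_{T-1}+\tau(1+2m)d_T\|^2+\|e_T\|^2-\hat\sigma^2S_T-\tau^2\int|X|^2\|\hat d\|^2.$$
Put $\kappa=1-\tau/\alpha$ and
$$B_T=\|e_{T-1}+\tau(1+2m)d_T\|^2+\kappa\|e_T\|^2-\tau\theta\beta^2\|x_T\|^2.$$
By Lemma 3.3, $\Phi\ge\sigma_*^2$. So (12) implies $B_T+(\sigma_*^2-\hat\sigma^2)S_T\le o(S_T)$, and $B_T\to-\infty$.

On the other hand, part 3 of Lemma 3.2 gives $\frac\kappa{1+\kappa}\ge\frac\beta2$ and
$$\|e_{k-1}+\tau(1+2m)d_k\|^2+\kappa\|e_{k-1}\|^2\ge\frac{\kappa\tau^2(1+2m)^2}{1+\kappa}\|d_k\|^2\ge\tau\theta\beta\sigma_*\|d_k\|^2.$$
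Summing and using (11), we find $\sum B_k\ge(\kappa-\tau\theta^2)\|e_T\|^2-O(1)\ge-O(1)$. This contradicts $B_T\to-\infty$. Hence $(S_T)$ is bounded, and so is $(v_k)$ by (10). ∎

By (5) and (6), the sequences $(x_k)$, $(h_k)$, $(e_k)$ and $(g_k)$ are then square summable too. The next lemma is a quantitative form of the cluster point argument of [8].

**Lemma 3.7.** *Assume (d), and let $y\in\mathscr C$ and $c>0$. There are $y'\in\mathscr C$ and $\delta>0$ such that*
$$\langle\mathscr Ay,v_k-y\rangle\ge c\implies\delta\|\mathscr Av_k\|\le\langle g_k,v_k-y'\rangle.$$

**Proof.** The set $\mathscr C\cap\operatorname{int}\mathscr D$ is dense in $\mathscr C$. As $\mathscr A$ is continuous and $(v_k)$ is bounded, there is a closed ball in $\mathscr D$, with centre $y'\in\mathscr C$ and radius $\varepsilon>0$, whose points $z$ satisfy $\langle\mathscr Az,v_k-z\rangle>0$ for all the indices in question. Quasimonotonicity gives $\langle\mathscr Av_k,v_k-z\rangle\ge0$ on this ball. Thus
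$$\varepsilon\|\mathscr Av_k\|\le\langle\mathscr Av_k,v_k-y'\rangle\le\lambda_{k-1}^{-1}\langle g_k,v_k-y'\rangle.$$
Take $\delta=\varepsilon\inf_k\lambda_k$. ∎

**Theorem 3.8.** *Assume (a) and (b), and run Algorithm 1 with $0<\sigma<\sigma_*(\theta)$.*

1. *The iterates are bounded, and $\sum_{k\ge2}\operatorname{dist}^2(0,\mathscr Av_k+N_{\mathscr C}(v_k))<\infty$.*
2. *If (c)–(e) hold, then $(v_k)$, $(u_k)$ and $(w_k)$ converge weakly to the same point of $\mathscr S$. If this point is not in $\mathscr S_{\mathscr M}$, it is a zero of $\mathscr A$ and the convergence is strong.*
3. *If $\dim\mathscr H<\infty$ and $\mathscr S=\mathscr S_{\mathscr M}$, the three sequences converge to a solution without (c)–(e).*

**Proof.** Part 1 follows from Lemma 3.6 and $g_k/\lambda_{k-1}\in\mathscr Av_k+N_{\mathscr C}(v_k)$.

Since $u_k-v_k\to0$ and $w_k-v_k\to0$, it suffices to study $(v_k)$. Let $\Omega\subset\mathscr C$ be its set of weak cluster points. For $p\in\mathscr S_{\mathscr M}$, (7) shows that the bounded sequence $E_k(p)$ is nonincreasing up to summable errors, so it converges. As $E_k(p)-(\alpha+\theta)\|v_k-p\|^2\to0$, so does $\|v_k-p\|$. Lemma 2.2 therefore settles the case $\Omega\subset\mathscr S_{\mathscr M}$. In finite dimensions, $g_k\to0$ gives $\Omega\subset\mathscr S$, which proves part 3.

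For part 2, suppose that $\Omega\not\subset\mathscr S_{\mathscr M}$. Each $p\in\Omega\setminus\mathscr S_{\mathscr M}$ satisfies $\langle\mathscr Ay,p-y\rangle>0$ for some $y\in\mathscr C$. By Lemma 3.7, $\mathscr Av_k\to0$ along a subsequence converging weakly to $p$. Hence $\mathscr Ap=0$ by (c).

For $z\in\mathscr C$, nonexpansiveness of $\mathscr P_{\mathscr C}$ shows that iteration $k$ increases $\max\{\|v_k-z\|,\|u_k-z\|\}$ by at most $\|\lambda_k\mathscr Av_k+e_k\|$. Thus
$$\|v_k-v_l\|\le\|u_l-v_l\|+\sum_{j=l}^{k-1}\|\lambda_j\mathscr Av_j+e_j\|\qquad(k\ge l).\tag{13}$$
We claim that $\sum\|\mathscr Av_k\|<\infty$.

*Case 1.* Some point of $\Omega$ has a weak neighbourhood $U$ with $\mathscr A=0$ on $U\cap\mathscr C$. For some $\varepsilon>0$ and infinitely many $l$, the ball of radius $\varepsilon$ about $v_l$ lies in $U$. Choose such an $l$ with $\|d_l\|<\varepsilon$ and $\|u_l-v_l\|<\varepsilon$. Induction in (13) gives $\mathscr Av_k=0$ for all $k\ge l-1$.

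*Case 2.* Otherwise $\Omega\setminus\mathscr S_{\mathscr M}\subset\mathscr Z$. Let $\mathscr E$ be a component of $\Omega\setminus\mathscr S_{\mathscr M}$. By (e), there are $y\in\mathscr C$ and $c>0$ with $\langle\mathscr Ay,p-y\rangle\ge2c$ on the weak closure of $\mathscr E$. That closure misses $\mathscr S_{\mathscr M}$, so Lemma 2.3 forces $\mathscr E=\Omega$. Consequently $\langle\mathscr Ay,v_k-y\rangle\ge c$ for all large $k$, and Lemma 3.7 applies to these indices. By (7), the partial sums of $\langle g_k,v_k-y'\rangle$ are bounded. This proves the claim.

It follows from (13) that $(v_k)$ is a Cauchy sequence. Its limit is a zero of $\mathscr A$ in $\mathscr C$, and hence lies in $\mathscr S$. ∎

### 3.3. Sharpness

We first describe a way to produce periodic trajectories. Give positive weights $\omega(\zeta)$ to some $N$th roots of unity, including a primitive one. The complex functions on these nodes form a real Hilbert space with $\langle f,f'\rangle=\operatorname{Re}\sum\omega f\overline{f'}$. Given such a function $\nu$, set
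$$\mu=-\frac{G+\nu}K,\qquad v_k=\zeta^{-k},\quad u_k=\frac{\alpha v_k}{1-\beta\zeta},\quad a_k=\mu v_k,\quad n_k=\nu v_k.$$
We call these data, and orthogonal direct sums of such data, a *cycle*. A cycle is $N$-periodic and satisfies
$$v_{k+1}+n_{k+1}=\alpha v_k+\beta u_k-2a_k+a_{k-1},\qquad u_{k+1}=\alpha v_{k+1}+\beta u_k.\tag{14}$$
Its inner products are invariant under a common shift of the indices.

For a measure $\varrho$ on the circle, put
$$J(\nu,\varrho)=\int\Big(\operatorname{Re}\frac{G+\nu}{2-\zeta}-R\Big)d\varrho,\qquad \Lambda_\sigma(\nu,\varrho)=\int\Big(\sigma^2-\Big|\frac{G+\nu}{2-\zeta}\Big|^2\Big)d\varrho.$$
Since $\mu+\nu=-G-s\zeta\mu$, the discrete measure $s\omega$ satisfies
$$J(\nu,s\omega)=\langle a_0+n_0,v_0\rangle,\qquad \Lambda_\sigma(\nu,s\omega)=\sigma^2\|v_1-v_0\|^2-\|a_1-a_0\|^2.\tag{15}$$

Our cycles approximate the function $\nu_*=\tau(2-\zeta)\overline X-G$. By Lemma 3.2,
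$$\nu_*(1)=\tau X_+>0,\qquad \nu_*(-1)=3(\tau X_--\bar\sigma)<0.$$
Let $\varrho_2$ be the measure with masses $1/|\nu_*(\pm1)|$ at $\pm1$.

**Lemma 3.9.**

1. *If $m\le m_0$, there are $c>0$ and $-1<\xi_-\le r\le\xi_+<1$ such that the density*
$$\rho=\frac{|1-r\zeta|^2}{|1-\xi_-\zeta|^2|1-\xi_+\zeta|^2}\quad\text{satisfies}\quad \Gamma:=\nu_*\rho=\frac{c\,\zeta(1-r\zeta)^2}{(1-\beta\zeta)(1-\xi_-\zeta)(1-\xi_+\zeta)}.$$
*Let $\varrho_1$ be the measure with this density.*
2. *There is a nonzero measure $\varrho=t_1\varrho_1+t_2\varrho_2$, with $t_1,t_2\ge0$, such that $J(\nu_*,\varrho)=\Lambda_{\sigma_*}(\nu_*,\varrho)=0$. The first summand is absent if $m>m_0$. The second is absent if $\theta\le\theta_0$.*

**Proof.** If $\theta=0$, then $\nu_*=\zeta/2$, and we take $\xi_\pm=0$ and $\varrho=\varrho_1$. Let $\theta>0$, so that $m>0$ and $r<\beta$.

*Part 1.* Write $f^\sharp(\zeta)=f(1/\zeta)$, and extend all functions rationally from the circle. Lemma 3.3 gives
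$$\sigma_*^2=\Phi=-\tau M\nu_*+2\tau R+\tau M^\sharp G^\sharp-\tau^2X^\sharp.$$
The last three terms are finite at $\zeta=1/r$, read as $\infty$ if $r=0$. Hence so is $M\nu_*$. The polynomial $P=(1-\beta\zeta)(\zeta-r)\nu_*$ has degree at most three, so $P=(1-r\zeta)P_2$ with $\deg P_2\le2$. Moreover,
$$P(\pm1)>0,\qquad P(r)=\tau m(2-r)(1-\beta r)(2r-1)<0.$$
Therefore $P_2=c(\zeta-\xi_-)(\zeta-\xi_+)$ with $c>0$ and $-1<\xi_-<r<\xi_+<1$. The formula for $\Gamma$ follows.

*Part 2.* Consider $\varrho_1$ when $m\le m_0$ and $\varrho_2$ when $m\ge m_0$. Each is supported where $\Phi=\sigma_*^2$. We have $\int f\nu_*\,d\varrho_1=0$ for $f$ analytic near the closed unit disc, because $\Gamma(0)=0$. We also have $\int f\nu_*\,d\varrho_2=0$ for constant $f$. Put $\Lambda_i=\Lambda_{\sigma_*}(\nu_*,\varrho_i)$. Integrating the identity
$$2\tau\big(\tau\operatorname{Re}X-R+\operatorname{Re}(M\nu_*)\big)=\tau^2|X|^2-\Phi$$
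gives $2\tau J(\nu_*,\varrho_i)=-\Lambda_i$. It thus suffices to arrange $t_1\Lambda_1+t_2\Lambda_2=0$.

Vary $m$, define $\tau$ by (4), and let $\psi(m)$ be the common value of $\phi_\pm$. At the maximizer, differentiation gives
$$\psi'=\frac{\tau'}\tau\big(\sigma_*^2-\tau^2|X|^2\big)-2\tau\operatorname{Re}(\nu_*\,\partial_mM),\tag{16}$$
with one-sided derivatives if $m=m_0$. This holds at $\zeta=\pm1$. On the branch $m\le m_0$ it holds on the whole circle, by Lemma 3.3. Subtracting the equations at $\pm1$ yields
$$\tau'(X_-^2-X_+^2)=2\big(\nu_*(1)M_+'-\nu_*(-1)M_-'\big)>0,$$
so $\tau'>0$. Integrating (16) now shows that $\Lambda_i$ has the sign of $\psi'$ on the corresponding branch.

By maximality, $\Lambda_1=0$ if $m<m_0$, $\Lambda_2=0$ if $m>m_0$, and $\Lambda_1\ge0\ge\Lambda_2$ if $m=m_0$. Suitable weights exist in each case. The last assertion follows from part 4 of Lemma 3.2. ∎

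**Theorem 3.10.** *Let $\theta\ge0$ and $\sigma>\sigma_*(\theta)$. There are a polytope $\mathscr C$ in a Euclidean space, a Lipschitz operator $\mathscr A$ with $\mathscr S_{\mathscr M}\neq\emptyset$, and initial data for which the sequence $(v_k)$ of Algorithm 1 is periodic, nonconstant and disjoint from $\mathscr S$.*

1. *For every $\theta$, there is such an example in which $\mathscr S=\mathscr S_{\mathscr M}$ is a singleton.*
2. *For $\theta\le\theta_0$, there is such an example in which (a)–(e) hold and $\mathscr A$ is quasimonotone on the whole space.*

**Proof.** *Step 1.* We construct a cycle satisfying
$$\langle n_0,v_j-v_0\rangle\le0\ \ \forall j,\qquad \langle a_0+n_0,v_0\rangle>0,\qquad \|a_1-a_0\|<\sigma\|v_1-v_0\|.\tag{17}$$
Let $\eta>0$ and let $N$ be even.

If $t_1>0$, take $b$ with $\max|\xi_\pm|<b<1$, and put
$$\omega_b=\frac\rho{|1-b\zeta|^2},\qquad \nu_b=\Big(\nu_*+\frac\eta\rho\Big)\frac{b-\zeta}{1-b\zeta}.$$
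Then
$$\nu_b\omega_b=-\frac{\zeta(\Gamma+\eta)}{(1-b\zeta)^2}=:-\sum_{j\ge1}D_j\zeta^j,\qquad D_j\ge\eta jb^{j-1}.\tag{18}$$
Indeed, $\Gamma/(1-b\zeta)^2$ is the product of
$$c\zeta,\quad\frac{1-r\zeta}{1-\beta\zeta},\quad\frac{1-r\zeta}{1-b\zeta},\quad\frac1{1-\xi_+\zeta},\quad\frac1{(1-b\zeta)(1-\xi_-\zeta)},$$
and each factor has nonnegative Taylor coefficients.

The *first block* uses all $N$th roots of unity, with weights $\omega_b/N$ and $\nu=-\omega_b^{-1}\sum_{j=1}^{N-1}D_j\zeta^j$. It satisfies $\langle n_0,v_0\rangle=0$ and $\langle n_0,v_{-j}\rangle=-D_j$ for $1\le j<N$. As $N\to\infty$, we have $\nu\to\nu_b$ uniformly. As $b\to1$, we have $s\omega_b\to\rho$ and $\nu_b\to\nu_*+\eta/\rho$, boundedly and almost everywhere. In this iterated limit, the quantities (15) tend to
$$J(\nu_*,\varrho_1)+\eta/2\qquad\text{and}\qquad\Lambda_\sigma(\nu_*,\varrho_1)+O(\eta).$$

If $t_2>0$, the *second block* uses the nodes $e^{2\pi i/N}$ and $-1$. The values of $\nu$ there are $\nu_*(1)+\eta$ and $\nu_*(-1)$. The weights are $1/(s\nu_*(1))$ and $1/(4|\nu_*(-1)|)$. For $j\not\equiv0\pmod N$,
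$$\langle n_0,v_0-v_j\rangle\ge\frac{1-\cos(2\pi j/N)}{2-2\cos(2\pi/N)}-\frac{1-(-1)^j}4\ge0.$$
As $N\to\infty$, the quantities (15) tend to $J(\nu_*,\varrho_2)+\eta/\nu_*(1)$ and $\Lambda_\sigma(\nu_*,\varrho_2)+O(\eta)$.

Multiply the weights of the blocks by $t_1$ and $t_2$, and take the direct sum. Lemma 3.9 gives $J(\nu_*,\varrho)=0<\Lambda_\sigma(\nu_*,\varrho)$. So (17) holds if we choose $\eta$ small, then $b$ near $1$, and then $N$ large.

In the remaining steps, $\lambda_0=\lambda_1=1$ and $\gamma_k=0$. Suppose that $\mathscr Av_k=a_k$ and $n_k\in N_{\mathscr C}(v_k)$ for all $k$. By (14) and (17), Algorithm 1 then follows the cycle with $\lambda_k\equiv1$. We use the functions $\varphi_k(z)=\max\{0,1-\|z-v_k\|/\varepsilon\}$, $0\le k<N$, with $\varepsilon$ so small that their closed supports are disjoint.

*Step 2: proof of part 1.* Put $c_0=\langle n_0,v_0\rangle$. Add one coordinate, replacing $v_k,u_k,a_k,n_k$ by
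$$(v_k,0),\quad(u_k,0),\quad(a_k,c_0),\quad(n_k,-c_0).$$
This preserves (14) and (17). For $p=(0,-1)$ we have $\langle n_k,p-v_k\rangle=0$ and $\langle a_k,v_k-p\rangle>0$. Define
$$\mathscr C=\operatorname{conv}\{p,v_0,\dots,v_{N-1}\},\qquad \mathscr Az=\sum_k\varphi_k(z)a_k+\Big(1-\sum_k\varphi_k(z)\Big)(z-p).$$
Then $\mathscr A$ is Lipschitz, $\mathscr Av_k=a_k$ and $n_k\in N_{\mathscr C}(v_k)$. For small $\varepsilon$, we have $\langle\mathscr Az,z-p\rangle>0$ for all $z\ne p$. Hence $\mathscr S=\mathscr S_{\mathscr M}=\{p\}$.

*Step 3: sign conditions for part 2.* Let $\theta\le\theta_0$. Only the first block is needed, with $t_1=1$ and without the extra coordinate. We show that $b$ and $N$ can be chosen so that, in addition to (17),
$$\langle a_0,v_j-v_0\rangle<0\quad(1\le j\le N/2),\qquad \langle a_0,v_{-j_0}-v_0\rangle>0\quad\text{for some }j_0.\tag{19}$$

Put $\mu_b=-(G+\nu_b)/K$ and $Q_j=\int\mu_b\omega_b\zeta^j$. These numbers are real and absolutely summable. Hence, for fixed $b$, we have $\langle a_0,v_j\rangle-Q_j\to0$ as $N\to\infty$, uniformly in $|j|\le N/2$. By (18), $\int\nu_b\omega_b=0$, so $Q_0=J(\nu_b,s\omega_b)\to\eta/2$ as $b\to1$.

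Decompose
$$\mu_b\omega_b=\frac{\Gamma+\eta}{(2-\zeta)(1-b\zeta)^2}+\frac{\zeta W(\zeta)}{b-\zeta}\cdot\frac{\zeta-r}{(\zeta-\xi_-)(\zeta-\xi_+)},$$
where
$$W=\frac{(1-r\zeta)G}{(2-\zeta)(1-b\zeta)(1-\xi_-\zeta)(1-\xi_+\zeta)}.$$
The function $W$ is analytic near the closed disc and positive on $(-1,1)$. The first summand is analytic near the closed disc, so it contributes $\eta/2$ to $Q_0$ and nothing to $Q_j$ for $j\ge1$.

Since $\xi_-\le r\le\xi_+$, the last fraction in the second summand is a convex combination $\sum_\pm\pi_\pm/(\zeta-\xi_\pm)$. By the residue theorem, the second summand contributes
$$f_j=\sum_\pm\pi_\pm\frac{W(\xi_\pm)\xi_\pm^j-W(b)b^j}{b-\xi_\pm}\le b^jf_0\qquad(j\ge0).$$
As $f_0=Q_0-\eta/2\to0$, for $b$ near $1$ we get $Q_j-Q_0\le-\eta/4$ for all $j\ge1$.

For negative indices, (18) gives
$$Q_{-j}-Q_0=D_j+\int(\mu_b+\nu_b)\omega_b(\zeta^{-j}-1).$$
Uniformly in $b$, we have $\mu_b+\nu_b=-G-s\zeta\mu_b=O(|1-\zeta|)$ and $\omega_b=O(1/s)$. Since $\int|1-\zeta^j|^2/s=j$, it follows that
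$$Q_{-j}-Q_0\ge\eta jb^{j-1}-c'\sqrt j,$$
with $c'$ independent of $b$ and $j$. Fix $j_0>(c'/\eta)^2$. Taking $b$ near $1$ and then $N$ large gives (17) and (19).

*Step 4: proof of part 2.* Set
$$\mathscr C=\operatorname{conv}\{0,v_0,\dots,v_{N-1}\},\qquad\mathscr Az=\sum_k\varphi_k(z)a_k.$$
Since $\langle n_k,v_k\rangle=0$, (17) gives $n_k\in N_{\mathscr C}(v_k)$ and $\langle a_k,v_k\rangle>0$. Thus $v_k\notin\mathscr S$, and $0\in\mathscr S_{\mathscr M}$ for small $\varepsilon$. Assumptions (b) and (c) are immediate.

Quasimonotonicity can fail only if $\langle\mathscr Ay,z-y\rangle$ and $\langle\mathscr Az,y-z\rangle$ are both positive for some $y,z$. This is impossible if either operator value vanishes, or if $y$ and $z$ lie in the same support. Otherwise, after exchanging them if necessary, $y$ is near $v_k$ and $z$ is near $v_{k+j}$ with $1\le j\le N/2$. For small $\varepsilon$, (19) then gives $\langle\mathscr Ay,z-y\rangle<0$. Hence $\mathscr A$ is quasimonotone on the whole space.

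Finally, a connected subset of $\mathscr Z$ lies in the support of a single $\varphi_k$. For small $\varepsilon$, (19) shows that $y=v_{k+j_0}$ verifies (e). ∎

## 4. Examples and numerical values

**Example 4.1.** Let $\mathscr C=\mathbb R\times[0,\infty)$ and $\mathscr Ap=(\bar\sigma p_1,1)$. This operator is affine and monotone, has no zeros, and has the Minty solution $0$. Take $\sigma\ge\bar\sigma$, $\lambda_0=\lambda_1=1$ and $\gamma_k=0$. Since $\alpha+\frac{\beta}{1+2\theta}-3\bar\sigma=-1$, Algorithm 1 has the trajectory
$$v_k=((-1)^k,0),\qquad u_k=\frac{v_k}{1+2\theta}.$$

So even under the hypotheses of [6], the optimal bound on $\sigma$ lies in $[\sigma_*,\bar\sigma]$. Moreover,
$$1-\frac{\sigma_*}{\bar\sigma}\le1-\frac{\underline\sigma}{\bar\sigma}=\frac1{4+12\theta^2/(1+\alpha\beta)}\le\frac1{4+9\theta^2},$$
which is below $0.026$ for $\theta\ge\theta_0$. As $\bar\sigma\to\frac13$ when $\theta\to\infty$, the largest $\sigma$ admissible for all $\theta$ is exactly $\frac13$.

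**Example 4.2.** Let $\mathscr C=[-1,1]\times\{0\}$ and $\mathscr Ap=(p_1^2,1)$. The operator has no zeros and is Lipschitz and quasimonotone on $\mathscr C$. Here $\mathscr S_{\mathscr M}=\{(-1,0)\}$, but the algorithm started at $v_0=v_1=u_1=0$ stays at the origin. The interior condition in (d) therefore cannot be omitted.

Table 1 evaluates the closed-form bounds. A direct calculation shows that $\underline\sigma>\frac12$ for $0<\theta<\sqrt2$. Thus moderate momentum enlarges the admissible range beyond $\sigma_*(0)=\frac12$.

*Table 1. Bounds on the step size parameter; $\underline\sigma\le\sigma_*<\bar\sigma$.*

| $\theta$ | $0$ | $0.5$ | $1$ | $2$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| Bound in [6] | 0.3333 | 0.2222 | 0.1667 | 0.1111 | 0.0303 | $0$ |
| $\underline\sigma$ | 0.5000 | 0.5164 | 0.5147 | 0.4776 | 0.3777 | $1/3$ |
| $\bar\sigma$ | 0.6667 | 0.6111 | 0.5556 | 0.4889 | 0.3781 | $1/3$ |

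## 5. Conclusion

The algorithm of Kumar, Soe and Vetrivel converges for all $\sigma<\sigma_*(\theta)$, and their nonvanishing hypothesis can be replaced by (e). For every $\theta$, this is the exact threshold for vanishing residuals on Lipschitz problems with a Minty solution. For $\theta\le\theta_0$, it is also the exact convergence threshold in the quasimonotone class (a)–(e).

The value $\sigma=\sigma_*(\theta)$ is not decided here. For quasimonotone problems with $\theta>\theta_0$, and for quasimonotone operators without zeros, we have only located the threshold in $[\sigma_*,\bar\sigma]$. Theorem 3.10 concerns the adaptive rule, so the best constant step in terms of a global Lipschitz constant remains a separate question.

## References

1. I. Anagnostides, I. Panageas, Frequency-domain representation of first-order methods: a simple and robust framework of analysis, arXiv:2109.04603.
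2. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.
3. B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.
4. C. Izuchukwu, Y. Shehu, J.-C. Yao, A simple projection method for solving quasimonotone variational inequality problems, *Optim. Eng.* 24 (2023).
5. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekon. Mat. Metody* 12 (1976).
6. G. Kumar, S. Soe, V. Vetrivel, Weak convergence of projection algorithm with momentum terms and new step size rule for quasimonotone variational inequalities, arXiv:2505.06170.
7. L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016).
8. H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, *Comput. Optim. Appl.* 77 (2020).
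9. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.* 184 (2020).
10. Y. Malitsky, M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, *SIAM J. Optim.* 30 (2020).
11. S. B. Nadler, Jr., *Continuum Theory: An Introduction*, Marcel Dekker, 1992.
12. H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936.
13. L. D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, *Math. Notes* 28 (1980).
14. Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373.
15. S. Soe, M. K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, arXiv:2610.34975.
16. M. Wang, H. Liu, J. Yang, A reconsideration of quasimonotone variational inequality problems, arXiv:2506.09389.
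17. Y. Yao, A. Adamu, Y. Shehu, Forward-reflected-backward splitting algorithms with momentum: weak, linear and strong convergence results, *J. Optim. Theory Appl.* 201 (2024).
18. M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, *Comput. Optim. Appl.* 60 (2015).
19. G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968).
20. G. Zhang, X. Bao, L. Lessard, R. Grosse, A unified analysis of first-order methods for smooth games via integral quadratic constraints, arXiv:2009.11359.
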